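\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbf R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\thickline}{\par\noindent\rule{\linewidth}{1.5pt}\par\noindent}
\newcommand{\thinline}{\par\noindent\rule{\linewidth}{0.5pt}\par\noindent}

\begin{document}
\title{Block Coordinate Optimization with Linear Equality Coupling and Lipschitz Hessians: Large Step Sizes and Nearly Tight Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many block gradients are needed to minimize a convex function of $n$ variables, split into $N$ blocks, under known linear equality constraints that couple the blocks. Let $\ell$ and $L$ be the block and global Lipschitz constants of the gradient, $M$ the Lipschitz constant of the Hessian, and $R$ the initial distance to a solution. Put
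$K=\sqrt{\ell R^2/\varepsilon}+\min\{\sqrt{LR^2/\varepsilon},(MR^3/\varepsilon)^{2/7}\}$.
For $\varepsilon$ below a constant multiple of $\ell R^2$, we show that $O(NK\log n)$ block gradients give a feasible $\varepsilon$-solution, whatever the number and the conditioning of the constraints. Projections onto the constraints are not counted. We also show that every randomized algorithm needs $\Omega(NK)$ block gradients once the blocks have quasi-polynomial dimension. In that regime, and up to $\log n$, the number of passes over the blocks is therefore the unconstrained accelerated coordinate complexity plus the complexity of second-order optimization.
\end{abstract}

\section{Introduction}\label{sec:intro}
Block coordinate methods have two attractions in large-scale optimization. An iteration reads only one of the $N$ blocks of the gradient, and the step size is set by the curvature $\ell$ inside a block instead of the global curvature $L$. The second feature is the one that reduces the total work. The ratio $L/\ell$ can be as large as $N$, and without constraints accelerated coordinate descent saves a factor $\sqrt{L/\ell}$ over the accelerated gradient method.

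Zhu and Zhao~\cite{ZZ} brought the first feature to convex problems whose blocks are coupled by cone constraints. Their stochastic primal-dual coordinate method with large step size (SPDCL) has an expected $O(1/t)$ rate, but its step size is still limited by the global curvature and by the constraint mapping. This raises the question of how much of the second feature survives coupling. We answer it for the problem
\begin{equation}\label{P}
\mbox{(P):}\qquad \min\; G(u)\quad\mbox{s.t.}\quad Au=b,\qquad
u=(u_1,\dots,u_N)\in\RR^{n_1}\times\cdots\times\RR^{n_N}=\RR^n,
\end{equation}
where $G$ is convex with a Lipschitz Hessian and $A$ is an arbitrary known matrix. This is the smooth case of their model with the cone $\mathbf C=\{0\}$.

\subsection{Related works}
Without constraints, accelerated coordinate descent needs $O(N\sqrt{\ell R^2/\varepsilon})$ block gradients~\cite{Nes12,AQRY,NS}. Similar bounds hold with separable constraints~\cite{FR}.

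With coupling constraints there are three main approaches. Primal-dual coordinate methods~\cite{GXZ,ZZ} have $O(1/t)$ rates on convex problems, with constants that involve the constraint data and a multiplier. For strongly convex objectives, mainly separable ones, Li and Grigas~\cite{LG} obtain optimal linear rates in a span model that also charges for products with $A$. Their rates contain a condition number of $A$. Feasible methods~\cite{Reddi,NT} move several blocks at once, and their rates depend on how the sampling interacts with $A$. Variance-reduced methods~\cite{SEGA,HKR} read one block and then project, as we do. Their bounds involve an expected smoothness constant which is of order $NL$ in the worst case, and then they guarantee no gain over full gradients.

On the side of lower bounds, Lan and Zhou~\cite{LZ} treat a class of randomized block methods on uncoupled problems. Arjevani, Shamir and Shiff~\cite{ASS} show that deterministic methods with access to full Hessians need order $\min\{\sqrt{LR^2/\varepsilon},(MR^3/\varepsilon)^{2/7}\}$ iterations, and this is attained~\cite{MS,CHJJS,KG}. To our knowledge, this quantity has not been connected with block gradient methods before.

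\subsection{Main contributions and outline of this paper}
Let $\cN(\varepsilon)$ be the least number of block gradient queries with which a randomized algorithm finds a feasible $\varepsilon$-solution of (P) with probability at least $1/2$. The model is made precise in Section~\ref{sec:pre}. Put
\[
K_1=\sqrt{\frac{\ell R^2}{\varepsilon}},\qquad
K_2=\min\Big\{\sqrt{\frac{LR^2}{\varepsilon}},\Big(\frac{MR^3}{\varepsilon}\Big)^{2/7}\Big\},\qquad K=K_1+K_2 .
\]

\begin{theorem}[Block gradient complexity]\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for the class of problems in Assumption~\ref{ass}, whenever $N\ge2$ and $0<\varepsilon\le c\ell R^2$.
\begin{itemize}
\item[(i)] For all block dimensions, $\cN(\varepsilon)\le CNK\log n$.
\item[(ii)] If every block has dimension at least $N^{C\log K}$, then $\cN(\varepsilon)\ge cNK$.
\end{itemize}
\end{theorem}

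So, up to $\log n$, coupling costs one extra pass over the blocks for each iteration of an optimal second-order method. We note three consequences of the theorem and its proof.
\begin{itemize}
\item If $G$ is quadratic, or more generally if $M^4\varepsilon^3\le\ell^7R^2$, then $K_2\le K_1$. The unconstrained accelerated coordinate rate then holds, up to $\log n$, under any number of linear equality constraints. The gain over the projected accelerated gradient method is up to $\sqrt N/\log n$.
\item Quadratics are not the hardest objectives, in contrast with the classical theory for full gradients. Take $L=N\ell$ and $K_1$ a large constant. Quadratics cost $O(N\log n)$ queries. For each $\delta>0$, objectives with large $M$ cost $\Omega(N^{3/2-\delta})$ queries already in dimension polynomial in $N$ (Theorem~\ref{thm:lower}(ii)).
\item The factor $\log n$ cannot be replaced by $o(\log n/\log N)$, even for quadratics (Theorem~\ref{thm:lower}(iii)).
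\end{itemize}

The main step for the upper bound is that projected variance-reduced coordinate descent solves regularized Newton systems with a block step size of order $1/\ell$. The estimator is that of~\cite{JZ,HKR}. The step size and its analysis are new: we contract the second-moment matrix of the error in the semidefinite order. Recursions for such matrices are familiar from stochastic least squares~\cite{Jain}. The outer loop is Monteiro--Svaiter acceleration~\cite{MS}, with the Newton search and momentum damping of Carmon et al.~\cite{CHJJS} and a predetermined schedule as in Kovalev and Gasnikov~\cite{KG}.

The lower bound replaces Nesterov's chain~\cite{NesBook} by a chain of $N$-ary trees. A leaf can be discovered only if its address is a subsequence of the list of queried blocks. Hiding directions by random rotations and flat regions follows Woodworth and Srebro~\cite{WS}. Conditioning a random matrix on its products is also standard, see for example~\cite{Chewi}.

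All our bounds count oracle calls and not arithmetic operations. Nonsmooth composite terms are not covered. For smooth nonlinear cone constraints we prove an upper bound only (Corollary~\ref{cor:cone}).

Section~\ref{sec:pre} contains preliminaries, and Section~\ref{sec:method} states the method. Section~\ref{sec:conv} analyzes its inner loop. Section~\ref{sec:rate} gives the rate and a high probability bound. Section~\ref{sec:lower} proves the lower bounds, with one lemma left to the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and assumptions}
Vector norms are Euclidean and matrix norms are spectral. We write $E_i$ for the orthogonal projector onto block $i$, and $P$ for the orthogonal projector onto $V=\ker A$. We may assume $V\ne\{0\}$. The optimal value is $G^*$.

\begin{assumption}\label{ass}
The function $G:\RR^n\to\RR$ is convex and twice continuously differentiable. There are known constants $0<\ell\le L\le N\ell$, $M\ge0$ and $R>0$ such that:
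\begin{itemize}
\item[(i)] $\|E_i\nabla^2G(u)E_i\|\le\ell$ and $\|\nabla^2G(u)\|\le L$ for all $u$ and $i$;
\item[(ii)] $\|\nabla^2G(u)-\nabla^2G(v)\|\le M\|u-v\|$ for all $u,v$;
\item[(iii)] a feasible point $u^0$ is given, and (P) has a solution $u^*$ with $\|u^0-u^*\|\le R$.
\end{itemize}
\end{assumption}

The condition $L\le N\ell$ is no restriction. Indeed, for $Q=\nabla^2G(u)$ the block bounds give
\begin{equation}\label{Nl}
\|Q^{1/2}v\|\le\sum_i\|Q^{1/2}E_iv\|\le\sqrt{N\ell}\,\|v\| .
\end{equation}

\subsection{The block gradient oracle}
A \emph{query} is a pair $(u,i)$, where $u\in\RR^n$ need not be feasible. The reply is $G(u)$ together with $E_i\nabla G(u)$. An algorithm knows $A$, $b$, $u^0$ and the constants. It chooses its queries and its output by arbitrary measurable randomized rules. A feasible $\varepsilon$-solution is a point with $Au=b$ and $G(u)-G^*\le\varepsilon$.

Fix the block dimensions and $\ell,L,M,R$. Then $\cN(\varepsilon)$ is the least query budget with which some algorithm outputs a feasible $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass}.

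\subsection{The properties of the regularized Hessian}
Fix a point $y$ and a number $\lambda\ge\ell$. Let $Q=\nabla^2G(y)$, and let $H=\lambda I+PQ$, regarded as a symmetric operator on $V$. By~\eqref{Nl},
\begin{equation}\label{Hb}
\lambda I\preceq H\preceq 2N\lambda I .
\end{equation}
For a square integrable random vector $x$ in $V$, define
\[
\|x\|_\star^2=\max\big\{\EE\ip zx^2:\ z\in V,\ \ip z{H^{-1}z}=1\big\}.
\]
This is a norm on random vectors. Its square is the least $\sigma^2$ with $\EE xx^\top\preceq\sigma^2H^{-1}$ on $V$. If $x$ is deterministic, then $\|x\|_\star^2=\ip x{Hx}$.

\begin{lemma}\label{lem:weak}
For every such $x$:
\begin{itemize}
\item[(i)] $\EE\|x\|^2\le(n/\lambda)\|x\|_\star^2$ and $\EE\|Hx\|^2\le2n^2\lambda\|x\|_\star^2$;
\item[(ii)] $\EE\ip{E_iz}{Qx}^2\le\ell\|E_iz\|^2\|x\|_\star^2$ for every $z\in\RR^n$ and every block $i$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
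The two expectations in (i) are at most $\|x\|_\star^2\operatorname{tr}H^{-1}$ and $\|x\|_\star^2\operatorname{tr}H$. Now use~\eqref{Hb} and $N\le n$.

For (ii), let $z'=PQE_iz$, so that $\ip{E_iz}{Qx}=\ip{z'}x$. Then
\[
\ip{z'}{H^{-1}z'}=\max_{v\in V}\big\{2\ip{E_iz}{Qv}-\ip v{Hv}\big\}
\le\max_{v\in\RR^n}\big\{2\ip{E_iz}{Qv}-\ip v{Qv}\big\}
=\ip{E_iz}{QE_iz}\le\ell\|E_iz\|^2 .
\]
The definition of $\|x\|_\star$ finishes the proof.
\end{IEEEproof}

Part (ii) is the place where the constraints and the global constant $L$ drop out of the analysis.

\subsection{A smooth convex gate}
The lower bound needs a convex function that behaves like $h^2$ but does not depend on $h$ while $h$ is small.

\begin{lemma}\label{lem:gate}
In every dimension there is a convex function $\Gamma(h,w)$ of a scalar $h$ and a vector $w$, smooth away from the origin, such that:
\begin{itemize}
\item[(i)] $\Gamma(h,w)\ge\max\{h^2,2\|w\|^2\}$, and $\Gamma(h,w)=2\|w\|^2$ if $|h|\le\|w\|$;
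\item[(ii)] $\|\nabla^2\Gamma\|\le C_\Gamma$ and $\|\nabla^3\Gamma\|\le C_\Gamma/\|(h,w)\|$ away from the origin, where $C_\Gamma$ is an absolute constant.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $\chi$ be the convolution of $z\mapsto\max\{z,2\}$ with a fixed smooth even probability density supported in $[-1,1]$. Then $\chi$ is convex and nondecreasing, and $\chi(z)\ge\max\{z,2\}$, with equality for $z\le1$ and for $z\ge3$.

On the nonnegative quadrant define $\phi(\alpha,\beta)=\beta\chi(\alpha/\beta)$, with $\phi(\alpha,0)=\alpha$. As a perspective function, $\phi$ is convex. It is smooth away from the origin, since $\phi=\alpha$ for $\alpha\ge3\beta$. It is nondecreasing in $\alpha$. It is also nondecreasing in $\beta$, because $\chi(z)-z\chi'(z)$ is nonincreasing on $z\ge0$ and vanishes for $z\ge3$. Hence $\Gamma(h,w)=\phi(h^2,\|w\|^2)$ is convex and satisfies (i).

On the unit sphere, the chain rule bounds the second and third derivatives of $\Gamma$ in terms of the derivatives of $\phi$ on the segment $\alpha+\beta=1$. This bound does not depend on the dimension. Since $\Gamma$ is homogeneous of degree two, (ii) follows.
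\end{IEEEproof}

\section{Accelerated projected coordinate method}\label{sec:method}
Products with the Hessian $Q=\nabla^2G(y)$ are replaced by finite differences. Fix $\tau>0$ with $M\tau\le\ell/(300n)$. Put $\widehat Q(0)=0$ and, for $v\ne0$,
\[
\widehat Q(v)=\frac{\|v\|}{\tau}\Big[\nabla G\Big(y+\frac{\tau v}{\|v\|}\Big)-\nabla G(y)\Big].
\]
Once $\nabla G(y)$ is stored, each block $E_i\widehat Q(v)$ costs one query. Assumption~\ref{ass}(ii) gives
\begin{equation}\label{fd}
\|\widehat Q(v)-Qv\|\le\zeta\|v\|,\qquad \zeta=\frac{\ell}{600n}.
\end{equation}
The inner loop approximately solves $Hs=-g$, where $g=P\nabla G(y)$.

\thickline
{\bf Projected coordinate solver with large step size, Solve$(y,\lambda)$}
\thinline
Set $\eta=1/(512N\lambda)$ and $J=\lceil\log_2(128n^2)\rceil$.
\begin{enumerate}
\item Set $\tilde s=0$.
\item Repeat the following epoch $J$ times. Compute $\tilde g=g+P\widehat Q(\tilde s)$ and set $s_0=\tilde s$. For $j=0,\dots,2048N-1$, draw a block $i(j)$ uniformly and independently, and set
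\begin{equation}\label{inner}
s_{j+1}=s_j-\eta\big[\lambda s_j+\tilde g+NPE_{i(j)}\widehat Q(s_j-\tilde s)\big].
\end{equation}
End the epoch with $\tilde s\leftarrow s_{2048N}$.
\item If $\|\lambda\tilde s+g+P\widehat Q(\tilde s)\|\le\frac{\lambda}{16}\|\tilde s\|$, return $\tilde s$. Otherwise go to step 1.
\end{enumerate}
\thickline

We call one execution of steps 1--3 an \emph{attempt}. It costs $O(N\log n)$ queries. The sampled block is multiplied by $N\eta=1/(512\lambda)$, and $\lambda$ may be as small as $\ell$. Numerical constants have not been optimized. The outer loop takes an integer $t\ge1$ as input.

\thickline
{\bf Accelerated Projected Coordinate method (APC)}
\thinline
Initialize $u=v=u^0$, $W=0$ and $j=1$. Let $\lambda_j=\ell+MRj^{-3/2}$. While $j\le t$, do:
\begin{enumerate}
\item Let $a>0$ solve $\lambda_ja^2=W+a$, and set $y=(Wu+av)/(W+a)$.
\item For $\lambda=\lambda_j,2\lambda_j,4\lambda_j,\dots$ compute $s={\rm Solve}(y,\lambda)$, until $M\|s\|\le\frac34\lambda$.
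\item With $x=y+s$ and $\gamma=\lambda_j/\lambda$, replace $(W,u,v)$ by
\[
W^+=W+\gamma a,\qquad u^+=\frac{(1-\gamma)Wu+\gamma(W+a)x}{W^+},\qquad v^+=v-\gamma aP\nabla G(x).
\]
\item If $\gamma=1$, increase $j$ by one.
\end{enumerate}
Return $u$.
\thickline

The solver returns vectors in $V$, so the points $u,v,x,y$ are always feasible. The method does not use function values.

\section{Convergence analysis}\label{sec:conv}
In this section $y$ and $\lambda\ge\ell$ are fixed. Let $s^*=-H^{-1}g$ and $\sigma_*=\sqrt\lambda\|s^*\|/(64n)$. Expectations refer to a single attempt.

\begin{lemma}[Contraction of one epoch]\label{lem:epoch}
Let Assumption~\ref{ass} hold and let $\sigma\ge\sigma_*$. If $\|\tilde s-s^*\|_\star\le\sigma$ at the start of an epoch, then $\|\tilde s-s^*\|_\star\le\sigma/2$ at its end.
\end{lemma}
\begin{IEEEproof}
Put $e_j=s_j-s^*$ and $d_j=s_j-\tilde s$. Then~\eqref{inner} reads
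\[
e_{j+1}=(I-\eta H)e_j-\eta b_j-\eta\xi_j ,
\]
where
\[
b_j=P\big[\widehat Q(\tilde s)-Q\tilde s+\widehat Q(d_j)-Qd_j\big],\qquad
\xi_j=NPE_{i(j)}\widehat Q(d_j)-P\widehat Q(d_j).
\]
The vectors $e_j$, $d_j$ and $b_j$ are determined before $i(j)$ is drawn, and $\xi_j$ has conditional mean zero. We prove by induction that
\begin{equation}\label{ind}
\|e_j\|_\star^2\le\sigma^2\Big[\frac18+\frac78\Big(1-\frac{\eta\lambda}2\Big)^j\Big].
\end{equation}
This holds for $j=0$. Suppose that it holds for $j$. Then $\|e_j\|_\star\le\sigma$ and $\|d_j\|_\star\le2\sigma$. Fix $z\in V$ with $\ip z{H^{-1}z}=1$, and put $\theta=\eta\|z\|^2$. By~\eqref{Hb}, $\|z\|^2\ge\lambda$ and $\eta\lambda\le\theta\le1$.

\emph{The drift.} Since $\eta H\preceq I$,
\[
\ip{(I-\eta H)z}{H^{-1}(I-\eta H)z}=1-2\theta+\eta^2\ip z{Hz}\le1-\theta\le(1-\theta/2)^2 .
\]
So the $L^2$ norm of $\ip z{(I-\eta H)e_j}$ is at most $(1-\theta/2)\|e_j\|_\star$.

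\emph{The bias.} By~\eqref{fd}, Lemma~\ref{lem:weak}(i) and $\sigma\ge\sigma_*$,
\[
(\EE\|b_j\|^2)^{1/2}\le\zeta\big(\|s^*\|+3\sigma\sqrt{n/\lambda}\big)\le\frac{67n\zeta\sigma}{\sqrt\lambda}\le\frac{\sqrt\lambda\,\sigma}8 .
\]
So the $L^2$ norm of $\eta\ip z{b_j}$ is at most $\theta\sigma/8=(\theta/2)(\sigma/4)$. The triangle inequality and the convexity of the square give
\begin{equation}\label{mean}
\EE\ip z{(I-\eta H)e_j-\eta b_j}^2\le\Big(1-\frac\theta2\Big)\|e_j\|_\star^2+\frac{\theta\sigma^2}{32}.
\end{equation}

\emph{The noise.} By~\eqref{fd} and both parts of Lemma~\ref{lem:weak},
\[
\big(\EE\ip{E_iz}{\widehat Q(d_j)}^2\big)^{1/2}\le\big(\sqrt\ell+\zeta\sqrt{n/\lambda}\big)\|E_iz\|\,\|d_j\|_\star\le4\sqrt\lambda\,\sigma\|E_iz\| .
\]
We bound the variance by the second moment and use $Pz=z$ to get
\begin{equation}\label{noise}
\eta^2\EE\ip z{\xi_j}^2\le\eta^2N\sum_{i=1}^N\EE\ip{E_iz}{\widehat Q(d_j)}^2\le16\eta^2N\lambda\sigma^2\|z\|^2=\frac{\theta\sigma^2}{32}.
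\end{equation}

The cross term has mean zero. Adding~\eqref{mean} and~\eqref{noise}, we obtain
\[
\EE\ip z{e_{j+1}}^2\le\Big(1-\frac\theta2\Big)\|e_j\|_\star^2+\frac\theta2\cdot\frac{\sigma^2}8 .
\]
Insert~\eqref{ind}, use $\theta\ge\eta\lambda$, and maximize over $z$. This gives~\eqref{ind} for $j+1$. At $j=2048N$ the bracket in~\eqref{ind} is at most $\frac18+\frac78\exp(-2)<\frac14$.
\end{IEEEproof}

\begin{theorem}[Newton systems]\label{thm:solve}
Let Assumption~\ref{ass} hold and $\lambda\ge\ell$. Each attempt of Solve$(y,\lambda)$ returns with probability at least $1/2$. Every returned vector $s$ satisfies
\begin{equation}\label{res}
\|Hs+g\|\le\frac\lambda8\|s\|,\qquad\mbox{and hence}\qquad\|s-s^*\|\le\frac18\|s\| .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The test in step 3, together with~\eqref{fd} and~\eqref{Hb}, gives~\eqref{res}.

At the start of an attempt, $\|\tilde s-s^*\|_\star\le\sqrt{2n\lambda}\,\|s^*\|\le2^J\sigma_*$. By Lemma~\ref{lem:epoch}, $\|\tilde s-s^*\|_\star\le\sigma_*$ after $J$ epochs. By Lemma~\ref{lem:weak}(i) and Markov's inequality, with probability at least $1/2$,
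\[
\|H\tilde s+g\|\le2n\sqrt\lambda\,\sigma_*=\lambda\|s^*\|/32 .
\]
On this event $\|\tilde s\|\ge\frac{31}{32}\|s^*\|$. The left side of the test is then at most $(\lambda/31+\zeta)\|\tilde s\|\le\frac\lambda{16}\|\tilde s\|$.
\end{IEEEproof}

\section{Convergence rate analysis}\label{sec:rate}
We first describe the outcome of the search in step 2 of APC.

\begin{lemma}\label{lem:step}
Under Assumption~\ref{ass}, step 2 of APC stops almost surely, and its result satisfies:
\begin{itemize}
\item[(i)] $\|P\nabla G(y+s)+\lambda s\|\le\frac\lambda2\|s\|$;
\item[(ii)] if $\lambda>\lambda_j$, then $M\|s\|\ge\lambda/7$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By~\eqref{res}, $\|s\|\le\frac87\|g\|/\lambda$, so the search stops. The left side of (i) is at most $\|Hs+g\|+\frac M2\|s\|^2\le(\frac18+\frac38)\lambda\|s\|$.

In case (ii), the vector $s'$ computed for $\lambda/2$ was rejected, so $M\|s'\|>3\lambda/8$. Diagonalizing $PQ$ on $V$ shows that the exact solutions satisfy $\|s^*(\lambda)\|\ge\frac12\|s^*(\lambda/2)\|$. With~\eqref{res}, this gives $\|s\|\ge\frac89\cdot\frac12\cdot\frac78\|s'\|$. Hence $M\|s\|\ge7\lambda/48\ge\lambda/7$.
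\end{IEEEproof}

\begin{theorem}[Rate and high probability complexity]\label{thm:rate}
Let Assumption~\ref{ass} hold. APC stops almost surely and returns a feasible point $u$ with
\begin{equation}\label{rate}
G(u)-G^*\le\frac{8\ell R^2}{t^2}+\frac{8MR^3}{t^{7/2}} .
\end{equation}
The expected number of queries is $O(Nt\log n)$. For $0<\delta<1$, the number of queries is $O(N(t+\log(1/\delta))\log n)$ with probability at least $1-\delta$. Here $n\ge2$, and the implied constants are absolute.
\end{theorem}
\begin{IEEEproof}
\emph{Decrease of a potential.} We follow~\cite{CHJJS}. Let $\Lambda=W(G(u)-G^*)+\frac12\|v-u^*\|^2$. It is nonnegative, and initially it is at most $R^2/2$. Put $g_x=P\nabla G(x)$. Differences of feasible points lie in $V$, so convexity gives
\begin{align*}
W^+(G(u^+)-G^*)-W(G(u)-G^*)
&\le\gamma\big[W(G(x)-G(u))+a(G(x)-G^*)\big]\\
&\le\gamma\ip{g_x}{(W+a)s+a(v-u^*)} .
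\end{align*}
Expand $\|v^+-u^*\|^2$ and use $\gamma a^2=(W+a)/\lambda$. With Lemma~\ref{lem:step}(i), we obtain
\begin{equation}\label{pot}
\Lambda^+-\Lambda\le\frac{\gamma(W+a)}{2\lambda}\big(\|g_x+\lambda s\|^2-\lambda^2\|s\|^2\big)\le-\frac38\lambda_j(W+a)\|s\|^2 .
\end{equation}

\emph{Growth of the weight.} We have $\sqrt{W+a}-\sqrt W\ge a/(2\sqrt{W+a})=1/(2\sqrt{\lambda_j})$. The weight never decreases, and it becomes $W+a$ whenever $j$ increases. Also $\lambda_i\le(j/i)^2\lambda_j$ for $i\le j$. So in each iteration with counter $j$,
\begin{equation}\label{weight}
\sqrt{W+a}\ge\sum_{i=1}^j\frac1{2\sqrt{\lambda_i}}\ge\frac j{4\sqrt{\lambda_j}} .
\end{equation}

\emph{Number of calls of the solver.} At most $t$ iterations have $\gamma=1$, and each of them makes one call. Any other iteration has $\lambda=2^h\lambda_j$ with $h\ge1$, and makes $h+1\le4^h/2$ calls. In such an iteration $M>0$, and Lemma~\ref{lem:step}(ii) gives $\|s\|\ge2^hRj^{-3/2}/7$. By~\eqref{pot} and~\eqref{weight}, the potential falls by at least
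\[
\frac38\cdot\frac{j^2}{16}\cdot\frac{4^hR^2}{49j^3}\ge\frac{4^hR^2}{2100\,t}.
\]
Thus the numbers $4^h$ sum to at most $1050t$, and there are at most $526t$ calls in all.

\emph{Conclusion.} At termination $W\ge t^2/(16\lambda_t)$ by~\eqref{weight}, and $W(G(u)-G^*)\le R^2/2$ by~\eqref{pot}. This is~\eqref{rate}. Given the past, each attempt succeeds with probability at least $1/2$. The number of attempts is therefore stochastically dominated by the number of fair coin tosses needed to obtain $526t$ heads. That number has mean $1052t$, and by Hoeffding's inequality it is $O(t+\log(1/\delta))$ with probability at least $1-\delta$. An attempt costs $O(N\log n)$ queries, and each iteration needs $2N$ more for $\nabla G(y)$ and $\nabla G(x)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Run APC with $t=\lceil4K_1+(16MR^3/\varepsilon)^{2/7}\rceil$, and abort at twice the bound on its expected cost. It succeeds with probability at least $1/2$. Alternatively, the projected accelerated gradient method~\cite{NesBook} uses $O(N\sqrt{LR^2/\varepsilon})$ queries. Take the cheaper of the two.
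\end{IEEEproof}

The upper bound carries over to smooth nonlinear cone constraints, at the price of a factor proportional to their number. The reduction is the standard one by dual cutting planes with primal recovery, see~\cite{NOR}. Add to (P) a constraint $\Theta(u)\in-\mathbf C$, where $\mathbf C\subset\RR^m$ is a closed convex cone and $\Theta$ is continuously differentiable. In the next corollary only, $G^*$ is the optimal value of this problem. Let $\Pi$ be the projection onto the dual cone $\mathbf C^*$, and put
\[
\mathcal L(u,p)=G(u)+\ip p{\Theta(u)},\qquad\psi(p)=\min_{Au=b}\mathcal L(u,p),\qquad\mathcal P=\{p\in\mathbf C^*:\|p\|\le\mu\}.
\]
A query now returns $G(u)$, $\Theta(u)$ and one block of $\nabla_u\mathcal L(u,p)$.

\begin{corollary}[Cone constraints]\label{cor:cone}
Suppose that $\psi(p^*)=G^*$ for some $p^*\in\mathbf C^*$ with $\|p^*\|\le\mu-1$. Suppose that $\mathcal L(\cdot,p)$ satisfies Assumption~\ref{ass} on $\{Au=b\}$, with the same constants and the same $u^0$, for all $p\in\mathcal P$. Let $\Delta\ge G^*-\inf_{\mathcal P}\psi$ be given, and let $\varepsilon\le\ell R^2$. Then $O(mNK\log n\,\log(2+\Delta/\varepsilon))$ expected queries give a point $\bar u$ with
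\[
A\bar u=b,\qquad G(\bar u)-G^*\le4\varepsilon,\qquad\|\Pi(\Theta(\bar u))\|\le4\varepsilon .
\]
\end{corollary}
\begin{IEEEproof}
Run the center of gravity method on $\mathcal P$, inside its affine hull. At the center $p^k$, use APC or the accelerated gradient method to find $u^k$ with $Au^k=b$ and $\mathcal L(u^k,p^k)\le\psi(p^k)+\varepsilon\le G^*+\varepsilon$. Discard all $p$ with $\ip{p-p^k}{\Theta(u^k)}\le0$. The concave function $\hat\psi=\min_k\mathcal L(u^k,\cdot)$ satisfies $\hat\psi\ge\psi\ge G^*-\Delta$ on $\mathcal P$, and $\hat\psi\le G^*+\varepsilon$ at discarded points.

Let $\vartheta=\varepsilon/(2\varepsilon+\Delta)\le1/2$. Each cut removes at least a third of the remaining volume~\cite{Gru}. After $O(m\log(1/\vartheta))$ cuts, less than a fraction $\vartheta^m$ of $\mathcal P$ remains. Let $\hat p$ maximize $\hat\psi$ on $\mathcal P$. Some point of $(1-\vartheta)\hat p+\vartheta\mathcal P$ has been discarded, so concavity gives $(1-\vartheta)(\hat\psi(\hat p)-G^*)\le\varepsilon+\vartheta\Delta\le2\varepsilon$.

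By the minimax theorem and convexity in $u$, a convex combination $\bar u$ of the $u^k$, computable from the stored values, satisfies
\[
G(\bar u)+\mu\|\Pi(\Theta(\bar u))\|=\max_{p\in\mathcal P}\mathcal L(\bar u,p)\le G^*+4\varepsilon .
\]
Finally, $\psi(p^*)=G^*$ gives $G(\bar u)\ge G^*-(\mu-1)\|\Pi(\Theta(\bar u))\|$. The two inequalities prove the claim.
\end{IEEEproof}

\section{Lower complexity bounds}\label{sec:lower}
\subsection{The hard instance}
In this subsection $N=1$ is allowed. Fix integers $k,D,d\ge1$ and a scale $B>0$. Put
\[
T=D(k+1),\qquad a=\frac R{\sqrt{2T}},\qquad\kappa=\frac1{\sqrt{32T^3}} .
\]
Take $D$ complete $N$-ary trees of depth $k$. The children of a node $v$ are $v1,\dots,vN$. Level $(t,j)$ consists of the $N^j$ nodes of depth $j$ in tree $t$.

\emph{Variables and constraints.} Every node $v$ has a variable $y_{v,i}\in\RR^d$ in each block $i$. Every child $vi$ has one more variable $x_{vi}\in\RR^d$, which lies in block $i$. The vector $u$ collects all of them, and $u^0=0$. The constraints are
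\begin{equation}\label{con}
x_v=\bar y_v\quad\mbox{for each non-root }v,\qquad\mbox{where }\ \bar y_v=\frac1{\sqrt N}\sum_{i=1}^Ny_{v,i}.
\end{equation}
They satisfy $AA^\top=2I$, so they are perfectly conditioned.

\emph{Objective.} Give each node an independent Haar distributed orthogonal $d\times d$ matrix $U_v$, and fix a unit vector $\xi\in\RR^d$. Put $f_v=U_v^\top\bar y_v$ and $f'_v=U_v^\top x_v$. Define the residual of a non-leaf node and the amplitude of a level by
\[
r_v=f_v-\frac1{\sqrt N}\sum_{i=1}^Nf'_{vi},\qquad
\alpha_{t,j}=N^{-j/2}\sum_{v\in(t,j)}\ip\xi{f_v}.
\]
Let $h_0=a-\alpha_{1,0}$, let $h_t=\alpha_{t,k}-\alpha_{t+1,0}$ for $1\le t<D$, and let $w=\kappa(R,u)\in\RR\times\RR^n$. The objective is
\begin{equation}\label{hard}
G(u)=B\Big[h_0^2+\sum_{v\ \text{non-leaf}}\|r_v\|^2+\sum_{t=1}^{D-1}\Gamma(h_t,w)+2\|w\|^2\Big].
\end{equation}

\begin{lemma}\label{lem:inst}
There is an absolute constant $C_0\ge1$ such that the following holds for every choice of the $U_v$.
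\begin{itemize}
\item[(i)] $G$ is smooth and convex. Its Hessian has norm at most $C_0B$, has diagonal blocks of norm at most $C_0B(N^{-1}+T^{-2})$, and is Lipschitz with constant $C_0BT^{3/2}/R$. If $D=1$, then $G$ is quadratic.
\item[(ii)] The constrained problem has a solution of norm at most $R$.
\item[(iii)] If $u$ is feasible and $|\alpha_{D,k}|\le\|w\|/2$, then $G(u)-G^*>BR^2/(6T^2)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) The quantities $h_t$, $r_v$ and $w$ are affine in $u$, and $\|w\|\ge\kappa R>0$. So $G$ is smooth and convex by Lemma~\ref{lem:gate}. Let a dot denote the derivative along a unit vector $\dot u$, and put
\[
S=\sum_{t=0}^{D-1}\big(\dot h_t^2+\|\dot w\|^2\big)+\sum_v\|\dot r_v\|^2 .
\]
By the Cauchy--Schwarz inequality and $D\kappa^2\le T^{-2}$,
\[
S\le4\sum_v\|\dot f_v\|^2+\frac2N\sum_{v\ \text{non-leaf}}\Big\|\sum_i\dot f'_{vi}\Big\|^2+T^{-2}.
\]
This is at most $7$ in general. It is at most $6/N+T^{-2}$ if $\dot u$ lies in one block. By Lemma~\ref{lem:gate}(ii), the second derivative of $G$ along $\dot u$ is at most $(C_\Gamma+4)BS$. The third derivative is at most $C_\Gamma BS^{3/2}/(\kappa R)$ in absolute value. By polarization, this bounds the norm of the third derivative up to an absolute factor.

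(ii) Define $u^\circ$ by $y_{v,i}=aN^{-(j+1)/2}U_v\xi$ and $x_v=aN^{-j/2}U_v\xi$ for nodes of depth $j$. This point is feasible, and all $r_v$ and $h_t$ vanish there. Moreover $\|u^\circ\|^2=D(2k+1)a^2\le R^2$. By Lemma~\ref{lem:gate}(i),
\[
G(u)\ge2BD\kappa^2(R^2+\|u\|^2)\quad\mbox{for all }u,
\]
with equality at $u^\circ$. So a solution exists and has norm at most $\|u^\circ\|$. Since $D\le T/2$, we also get $G^*\le G(u^\circ)\le BR^2/(16T^2)$.

(iii) If $\|w\|\ge a/2$, then $G(u)\ge Ba^2/2$. Otherwise $\alpha_{D,k}\le a/4$. The sequence
\[
a,\ \alpha_{1,0},\dots,\alpha_{1,k},\ \alpha_{2,0},\dots,\alpha_{D,k}
\]
then falls by at least $3a/4$ in $T$ steps. So its squared increments sum to at least $a^2/(2T)$. Feasibility gives $f'_v=f_v$, and therefore
\[
(\alpha_{t,j}-\alpha_{t,j+1})^2=\Big(N^{-j/2}\sum_{v\in(t,j)}\ip\xi{r_v}\Big)^2\le\sum_{v\in(t,j)}\|r_v\|^2 .
\]
The remaining squared increments are the $h_t^2$, and $\Gamma(h_t,w)\ge h_t^2$. In both cases $G(u)\ge Ba^2/(2T)=BR^2/(4T^2)$. Finally, $\frac14-\frac1{16}>\frac16$.
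\end{IEEEproof}

\begin{remark}
Exact feasibility is not essential in (iii). If $\|Au\|\le R/(6T)$, the violations of~\eqref{con} account for at most $\sqrt T\|Au\|\le a/4$ of the fall. The same argument then gives $G(u)-G^*\ge BR^2/(16T^2)$.
\end{remark}

The next lemma says that $q$ queries are too few to cross one tree.

\begin{lemma}[Information bound]\label{lem:info}
Let $q,m_0\ge0$ be integers with
\begin{equation}\label{count}
\binom qk\le\frac{N^k}{256T^3}.
\end{equation}
Put $\nu=2TN^k(Dq+m_0+1)$ and $d=2049T^3\nu$. Consider any randomized algorithm that makes at most $Dq$ queries to~\eqref{hard} and at most $m_0$ further evaluations of $G$ alone. With probability at least $7/8$, its output satisfies $|\alpha_{D,k}|\le\|w\|/2$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Condition~\eqref{count} forces $q\le kN$, because $\binom qk\ge(q/k)^k$ for $q\ge k$. So $Dq+1\le TN$. The forest has at most $TN^k$ nodes, and a block has dimension at most $2TN^kd$. Larger blocks can be filled with variables that occur nowhere. Lemmas~\ref{lem:inst} and~\ref{lem:info} thus give the following statement.

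\begin{proposition}\label{prop}
Under~\eqref{count}, the random instance~\eqref{con}--\eqref{hard} fits in any blocks of dimension at least $10^4T^5N^{2k}(TN+m_0)$. An algorithm with at most $Dq$ queries and $m_0$ further evaluations finds a feasible $BR^2/(6T^2)$-solution with probability at most $1/8$.
\end{proposition}

\subsection{Choice of the parameters}
\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds for the class in Assumption~\ref{ass}, whenever $N\ge2$ and $0<\varepsilon\le c\ell R^2$. Here $k$ denotes an integer.
\begin{itemize}
\item[(i)] If all $n_i\ge CNK_1^6$, then $\cN(\varepsilon)\ge cNK_1$.
\item[(ii)] If $2\le k\le cK_2$ and all $n_i\ge CK_2^6N^{2k+1}$, then $\cN(\varepsilon)\ge cNK_2^{1-3/k}$.
\item[(iii)] If $22\le k\le c\sqrt{LR^2/\varepsilon}$ and all $n_i\ge N^{5k}$, then $\cN(\varepsilon)\ge cNk$, even when $M=0$.
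\end{itemize}
\end{theorem}
\begin{IEEEproof}
In each case we give a random instance on which every algorithm within the budget succeeds with probability below $1/2$. The algorithm then has success probability below $1/2$ on some fixed instance.

(i) This is a direct sum argument. In each block put an independent copy $G_i$ of the \emph{one-block} instance, with
\[
D=1,\qquad B=\frac\ell{2C_0},\qquad T=k+1=\Big\lfloor\frac{K_1}{\sqrt{48C_0}}\Big\rfloor,
\]
and with radius $R/\sqrt N$ in place of $R$. For small $c$ we have $T\ge2$. The sum $G=\sum_iG_i(u_i)$ is quadratic and satisfies Assumption~\ref{ass}. Condition~\eqref{count} holds with $q=k-1$.

Consider an algorithm with at most $Nk/4$ queries. Call block $i$ lucky if it is queried fewer than $k$ times and block $i$ of the output is a feasible $BR^2/(6NT^2)$-solution for $G_i$. One can simulate the other blocks and stop before a $k$th query to block $i$. A query to another block needs only a value of $G_i$. So Proposition~\ref{prop}, with $m_0=Nk$, shows that block $i$ is lucky with probability at most $1/8$.

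With probability at least $3/4$, at most $N/2$ blocks are lucky. At most $N/4$ blocks are queried $k$ times or more. On this event a feasible output has error greater than $\frac N4\cdot BR^2/(6NT^2)\ge\varepsilon$. Hence $\cN(\varepsilon)>Nk/4$.

(ii) Set $B=6\varepsilon T^2/R^2$ and $T_0=K_2/\sqrt{12C_0}$. If $T\le T_0$ and $c$ is small, then
\begin{equation}\label{adm}
C_0B\le\frac L2,\qquad C_0B\Big(\frac1N+\frac1{T^2}\Big)\le\frac L{2N}+\frac{6C_0\varepsilon}{R^2}\le\ell,\qquad\frac{C_0BT^{3/2}}R=\frac{6C_0\varepsilon T^{7/2}}{R^3}\le M .
\end{equation}
So Assumption~\ref{ass} holds by Lemma~\ref{lem:inst}. For small $c$ we have $k+1\le T_0$. Take $D=\lfloor T_0/(k+1)\rfloor$, so that $T\le T_0$ and $Dk\ge T_0/4$. Put
\[
X=\frac{kN}{3(256T^3)^{1/k}},\qquad q=\max\{k-1,\lfloor X\rfloor\}\ge X/2 .
\]
Condition~\eqref{count} holds because $\binom{k-1}k=0$ and $\binom qk\le(3q/k)^k$. Proposition~\ref{prop} with $m_0=0$ gives
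\[
\cN(\varepsilon)>Dq\ge\frac{NT_0}{24(256T^3)^{1/k}}\ge\frac{NT_0}{384K_2^{3/k}} .
\]

(iii) Take $D=1$, $T=k+1$, $B=6\varepsilon T^2/R^2$, $q=\lfloor kN/6\rfloor$ and $m_0=0$. The instance is quadratic, and the first two conditions in~\eqref{adm} hold for small $c$. For $k\ge22$ we have $2^k\ge256(k+1)^3$. So $\binom qk\le(N/2)^k$ implies~\eqref{count}. Also $10^4T^6N^{2k+1}\le N^{5k}$. Proposition~\ref{prop} gives $\cN(\varepsilon)>q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
If $K_2$ is below a sufficiently large absolute constant, then $K=O(K_1)$ and Theorem~\ref{thm:lower}(i) suffices. Otherwise apply also Theorem~\ref{thm:lower}(ii) with $k=\lceil\log_2K_2\rceil$, for which $K_2^{3/k}\le8$. Since $N\ge2$, the required block dimensions are $N^{O(\log K)}$.
\end{IEEEproof}

\begin{remark}
Let $L=N\ell$, and fix $K_1$ at a large constant. For large $M$ we have $K_2=\sqrt NK_1$. Theorem~\ref{thm:lower}(ii) with a fixed $k\ge3$ then gives $\Omega(N^{3/2-3/(2k)})$ queries in dimension $N^{O(k)}$. For $M=0$ and $n=N^{5k+1}$, with $k$ as in Theorem~\ref{thm:lower}(iii), the complexity lies between $\Omega(N\log n/\log N)$ and $O(N\log n)$. This justifies the last two consequences listed in Section~\ref{sec:intro}.
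\end{remark}

\section*{Appendix}
\noindent\emph{Proof of Lemma~\ref{lem:info}.}
Fix the random seed of the algorithm, and assume that it makes exactly $Dq$ queries. Divide them into $D$ consecutive phases of $q$ queries. Treat the output as one more evaluation. Assign each evaluation to the phase of the next query, or to phase $D$ if no query follows.

Let $G^{(t)}$ be obtained from~\eqref{hard} by replacing $\Gamma(h_{t'},w)$ with $2\|w\|^2$ for all $t'\ge t$. We study the \emph{truncated run}, in which the oracle answers with $G^{(t)}$ during phase $t$. At the end we show that it usually coincides with the true run.

\emph{Step 1: reached nodes.} At the start of phase $t$, the reached nodes are all nodes of trees $1,\dots,t-1$ and the root of tree $t$. After a query to block $i$, we add $vi$ for every non-leaf $v$ that was reached before this query. Evaluations add nothing. The reached set only grows, and the children of an unreached node are unreached.

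A leaf of tree $t$ is reached during phase $t$ only if its address $i_1\cdots i_k$ is a subsequence of the $q$ block indices of that phase. There are at most $\binom qk$ such leaves.

\emph{Step 2: what the oracle reveals.} At each query or evaluation, reveal all $f_v=U_v^\top\bar y_v$ and $f'_v=U_v^\top x_v$, one at a time. Together with $u$, they determine $G^{(t)}(u)$ and all $r_v$. At a query to block $i$ in phase $t$, reveal afterwards:
\begin{itemize}
\item $U_vr_v$ and $U_{vi}r_v$, for all non-leaf nodes $v$;
\item $U_v\xi$, for all nodes $v$ of trees $1,\dots,t-1$ and for the root of tree $t$.
\end{itemize}
Block $i$ contains only the variables $y_{v,i}$ and $x_{vi}$, and $G^{(t)}$ contains only the links $h_0,\dots,h_{t-1}$. By the chain rule, the revealed vectors and $u$ determine $E_i\nabla G^{(t)}(u)$. Thus the truncated run is a sequence of products of matrices $U_v$ or $U_v^\top$ with vectors determined by the earlier products.

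Let $Z_v\subset\RR^d$ be the span of the vectors $z$ for which the pair $(z,U_vz)$ has appeared in a product so far. Let $Y\subset\RR^d$ be the span of all $f_v$ and $f'_v$, over all nodes, that were revealed while their node was unreached. We claim that
\begin{equation}\label{inv}
Z_v\subset Y\qquad\mbox{for every node $v$ that is still unreached,}
\end{equation}
where the reached set is updated once the $f_v$ and $f'_v$ of a query have been revealed. Revealing $f_v$ or $f'_v$ preserves~\eqref{inv} by the definition of $Y$. If $v$ was unreached before a query, so were its children, and hence $r_v\in Y$. If $v$ or $vi$ is still unreached after a query to block $i$, then $v$ was unreached before it. So the products $U_vr_v$ and $U_{vi}r_v$ preserve~\eqref{inv}. The products $U_v\xi$ concern only reached nodes. This proves the claim.

\emph{Step 3: $Y$ is almost orthogonal to $\xi$.} Given all products revealed so far, the matrices are independent, and $U_v$ is uniform among the orthogonal matrices with the revealed action on $Z_v$. This follows by induction: each product is taken with a known vector, and conditioning the uniform law on such a coset by one more product gives the uniform law on a smaller coset.

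Consequently, a new product with $U_v^\top$ is the sum of a known vector in $Z_v$ and a vector whose law is rotation invariant in $Z_v^\perp$. If $v$ is unreached, then $Y^\perp\subset Z_v^\perp$ by~\eqref{inv}. So either $Y$ does not change, or it gains a direction that is uniform in $Y^\perp$.

There are at most $\nu$ such products, so $\dim Y\le\nu$ at all times. Let $P_Y$ be the orthogonal projector onto $Y$. Each product increases $\|P_Y\xi\|^2$ by at most $1/(d-\nu)$ in conditional expectation. For the final space $Y$ we get
\[
\EE\|P_Y\xi\|^2\le\frac\nu{d-\nu}\le\frac1{2048T^3}.
\]
By Markov's inequality, with probability at least $7/8$,
\begin{equation}\label{good}
\|P_Y\xi\|^2\le\frac1{256T^3}.
\end{equation}

\emph{Step 4: the two runs coincide.} Assume~\eqref{good}, and let $u$ be a point submitted in phase $t$ of the truncated run. If $v$ is unreached at that moment, then $f_v\in Y$, so $|\ip\xi{f_v}|\le\|P_Y\xi\|\,\|f_v\|$. For a reached node we use $|\ip\xi{f_v}|\le\|f_v\|$. Also $\sum_v\|f_v\|^2\le\|u\|^2$. If a fraction $\varphi$ of level $(t',j)$ is reached, the Cauchy--Schwarz inequality gives
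\[
|\alpha_{t',j}|\le\big(\varphi+\|P_Y\xi\|^2\big)^{1/2}\|u\| .
\]
For level $(t,k)$ we have $\varphi\le1/(256T^3)$, by Step 1 and~\eqref{count}. For every level of a later tree we have $\varphi=0$. For all these levels,
\begin{equation}\label{amp}
|\alpha_{t',j}|\le\frac{\|u\|}{\sqrt{128T^3}}=\frac{\kappa\|u\|}2<\frac{\|w\|}2 .
\end{equation}
Hence $|h_{t'}|<\|w\|$ for all $t\le t'<D$. By Lemma~\ref{lem:gate}(i), $G=G^{(t)}$ in a neighborhood of $u$. So every reply in the truncated run is also the true reply, and by induction the two runs coincide. Applying~\eqref{amp} to the output and to level $(D,k)$ proves the lemma. \hfill$\blacksquare$

\end{document}
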